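# Recognizing Sparsity Patterns with Uniform Optimal Team Weights Is C₌P-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparsity pattern lists the pairs of agents that the designer of a team may connect. Wang, Anubi and Vasconcelos posed the choice of link weights for a coordination game under log-linear learning as a convex program. They showed by symmetry that equal weights are optimal on the complete pattern, and asked which other patterns have this property. We call a connected pattern *uniform* if equal weights are exactly optimal for every rationality level, task difficulty and connectivity cost. We prove that recognizing uniform patterns is complete for the counting class C₌P, even among bipartite patterns with two fixed, large degrees. Hence uniformity has no characterization in NP, coNP or any other level of the polynomial hierarchy, unless the hierarchy collapses. We also show that uniformity requires no symmetry: for infinitely many $N$, there are $2^{\Omega(N)}$ non-isomorphic uniform patterns on $N$ agents with bounded degree and no nontrivial automorphism.

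## I. Introduction

Agents with bounded rationality make mistakes, and the strength of their links determines how often a team coordinates nonetheless. Choosing these strengths is a convex problem, but its objective has one term for each of the $2^N$ action profiles. When every link is allowed, Wang, Anubi and Vasconcelos [1] reduce it to a problem in one variable by averaging over permutations of the agents. They observe that equal weights remain optimal on a star but not on a line. They leave open which sparsity patterns admit such a solution [1, Sec. V-A].

This paper determines how far that reduction extends. Averaging works on every edge-transitive pattern, and one might expect either a converse or some other checkable condition. The converse fails on a pattern with 28 agents, and Theorem 1 gives exponentially many counterexamples with no symmetry at all. Theorem 2 shows that deciding whether equal weights are optimal for all parameters is C₌P-complete. No efficiently verifiable condition therefore describes these patterns, unless the polynomial hierarchy collapses. Theorem 3 gives the same hardness for a single instance of the program, with fixed difficulty per agent, fixed connectivity cost and rationality $\beta=N^2$. All three theorems concern exact optimality and use bipartite patterns with degrees $24$ and $20^8$.

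### A. Related Literature

Log-linear learning goes back to Blume [2]. The choice of an unweighted network under bounded rationality is studied in [3], [4], which emphasize regular graphs. Graphon design for heterogeneous agents is considered in [5]. These works choose the network, and we know of no later result on the question of [1] about weights on a prescribed pattern.

The closest analogue is spectral. Steinerberger and Thomas [6] study graphs on which equal weights optimize the extreme nontrivial Laplacian eigenvalues. They find examples that are not edge-transitive and certify them by semidefinite programming. Assumpção, Coutinho and Godsil [7] show that equal weights optimize all partial sums of these eigenvalues exactly when the graph is 1-walk-regular or 1-walk-biregular. That condition can be checked from matrix powers, in contrast with Theorem 2.

Our stationary distribution is an Ising model. Non-isomorphic graphs with equal Ising partition functions are known [8], but here all edges of a single graph must be indistinguishable. The construction borrows three ideas: null designs [9], parity gadgets in the style of Cai, Fürer and Immerman [10], and the representation of circuits by sums of signs [11].

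### B. Notation

A pattern is a connected simple graph $\mathcal G=([N],\mathcal E)$ with $N\ge2$ and degrees $d_i$. It is *edge-transitive* if its automorphisms act transitively on $\mathcal E$. It is *$(k,k')$-biregular* if it is bipartite with degree $k$ on one side and $k'$ on the other. The all-zeros and all-ones vectors are $\mathbf 0$ and $\mathbf 1$, and $\mathbb I\{\cdot\}$ is an indicator. For a set function $F$, put $\hat F(T)=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}F(T')$, so that $F(S)=\sum_{T\subseteq S}\hat F(T)$.

### C. Organization

Section II states the design problem and a criterion for uniformity. Section III builds our patterns. Section IV proves the main results and gives the 28-agent example, which can be read directly after Section III-A. Section V treats a single choice of parameters, and Section VI concludes.

## II. Weighted Network Coordination Games

### A. Definition and log-linear learning

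Each edge $e$ has a weight $w_e\in[0,1]$. Agent $i$ plays $a_i\in\{0,1\}$ and receives $a_i\sum_j w_{ij}(a_j-t)$, where $t=\theta/N$ is the task difficulty per agent. Up to a constant, the potential of the game is $-\sum_e w_e\ell_e(a)$, where
$$\ell_{ij}(a)=t(a_i+a_j)-a_ia_j\in\{0,\ t,\ 2t-1\}.$$
Exchanging the two actions replaces $t$ by $1-t$. We therefore assume throughout that $t\ge1/2$, so that $\mathbf 0$ maximizes the potential. Under log-linear learning with rationality $\beta>0$, the stationary probability of $a$ is proportional to $\exp(-\beta\sum_e w_e\ell_e(a))$.

### B. Optimization problem

The objective in [1] is the reciprocal of the stationary probability of $\mathbf 0$, plus a connectivity cost with coefficient $\rho>0$:
$$\underset{w\in[0,1]^{\mathcal E}}{\text{minimize}}\quad f_0(w)=\sum_{a\in\{0,1\}^N}e^{-\beta\sum_e w_e\ell_e(a)}+\rho\sum_e w_e. \tag{1}$$
The functions $\ell_e$ have distinct quadratic terms and so are linearly independent. Thus $f_0$ is strictly convex and has a unique minimizer $w^\star$.

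*Remark 1.* In [1] the support of $w$ must also be connected. This constraint leaves a dense subset of the cube. The constrained problem therefore has a solution exactly when $w^\star$ has connected support, and that solution is $w^\star$. In particular, a constant $w^\star$ solves it unless $w^\star=\mathbf 0$.

### C. Uniform patterns

**Definition 1.** A pattern is *$t$-uniform* if $w^\star$ is constant for all $\beta,\rho>0$. It is *uniform* if it is $t$-uniform for every $t$.

Let $\Lambda=\sum_e\ell_e$, and define the *marginal value* of an edge by
$$D_e(x)=\sum_a\ell_e(a)\,e^{-x\Lambda(a)}.$$
For a scalar $u$,
$$\frac{\partial f_0}{\partial w_e}(u\mathbf 1)=\rho-\beta D_e(\beta u). \tag{2}$$

**Proposition 1.** A pattern is $t$-uniform if and only if, for every $x>0$, the value $D_e(x)$ does not depend on $e$.

*Proof.* Suppose the marginal values agree, and let $u$ minimize $f_0(u\mathbf 1)$ on $[0,1]$. The partial derivatives (2) are equal. They vanish if $0<u<1$, are nonnegative if $u=0$, and are nonpositive if $u=1$. By convexity, $w^\star=u\mathbf 1$.

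Conversely, fix $x>0$ and let $\bar D(x)>0$ be the average of the $D_e(x)$. For $\beta=2x$ and $\rho=\beta\bar D(x)$, the best constant vector is $\frac12\mathbf 1$. If it solves (1), then (2) vanishes for every $e$. ∎

**Proposition 2.** Every edge-transitive pattern is uniform. A pattern that is $t$-uniform for some $t>1/2$ is regular or biregular. In particular, the uniform trees are exactly the stars.

*Proof.* Automorphisms preserve marginal values, which proves the first claim. For the second we use a second-moment calculation, as in [3]. With $s_i=2a_i-1$,
$$\ell_{ij}=\left(t-\tfrac14\right)+\tfrac{2t-1}{4}(s_i+s_j)-\tfrac14s_is_j.$$
Orthogonality of the monomials gives
$$-2^{-N}D_{ij}'(0)=|\mathcal E|\left(t-\tfrac14\right)^2+\tfrac{(2t-1)^2}{16}(d_i+d_j)+\tfrac1{16}.$$
So $d_i+d_j$ is constant over the edges, and the degrees alternate along every path. In a tree, every edge then contains a leaf. ∎

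## III. Teams of Hubs and Relays

### A. Eliminating the relays

Consider a bipartite pattern whose sides are called *hubs* and *relays*. Every relay has degree $k$, and we identify a relay $b$ with its set of neighbors. Let $S$ be the set of hubs playing $1$. Summing over the action of a relay with $|S\cap b|=j$ gives the factor
$$\psi(j)=e^{-xtj}\left(1+e^{x(j-kt)}\right).$$
For the edge $e$ joining hub $v$ to relay $b$, it follows that
$$D_e(x)=\sum_S\Pi(S)\gamma_e(S),\qquad \Pi(S)=\prod_{b'}\psi(|S\cap b'|), \tag{3}$$
where
$$\gamma_e(S)=t\,\mathbb I\{v\in S\}+\frac{t-\mathbb I\{v\in S\}}{1+e^{x(kt-|S\cap b|)}}$$
is the conditional mean of $\ell_e$. Summing over the $k$ edges at $b$ gives
$$\sum_{e\text{ at }b}\gamma_e(S)=\Gamma(|S\cap b|),\qquad \Gamma(j)=-\partial_x\log\psi(j). \tag{4}$$
Finally, with $c_i=\sum_{j=0}^i(-1)^{i-j}\binom ij\log\psi(j)$,
$$\log\psi(|S\cap b|)=\sum_{T\subseteq S\cap b}c_{|T|}. \tag{5}$$
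We will choose the relays so that the choice affects $\Pi$ only through the top coefficient $c_k$.

### B. Five sign functions

Let $\Omega$ be the set of the twenty triples in $\{\infty,0,1,2,3,4\}$. We define $\chi_1,\dots,\chi_5:\Omega\to\{\pm1\}$ as follows. Column $uv$ of the table gives their values at $\{\infty,u,v\}$, and the remaining values are set by $\chi_i(y^c)=-\chi_i(y)$. We also define two bits,
$$\xi=\mathbb I\{\chi_1=\chi_2\},\qquad \eta=\mathbb I\{\chi_1=\chi_3\}.$$

| | 01 | 12 | 23 | 34 | 40 | 02 | 13 | 24 | 30 | 41 |
|---|---|---|---|---|---|---|---|---|---|---|
| $\chi_1$ | + | + | + | + | + | − | − | − | − | − |
| $\chi_2$ | − | + | − | + | − | + | − | − | + | + |
| $\chi_3$ | − | − | + | − | + | + | + | − | − | + |
| $\chi_4$ | + | − | − | + | − | + | + | + | − | − |
| $\chi_5$ | − | + | − | − | + | − | + | + | + | − |
| $\xi$ | 0 | 1 | 0 | 1 | 0 | 0 | 1 | 1 | 0 | 0 |
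| $\eta$ | 0 | 0 | 1 | 0 | 1 | 0 | 0 | 1 | 1 | 0 |
| $\chi_4\chi_5$ | − | − | + | − | − | − | + | + | − | + |

**Proposition 3.** With expectations over a uniform $y\in\Omega$, the following hold.

(a) $\sum_{y\supseteq T}\chi_i(y)=0$ if $|T|\le2$, and $\sum_{y\subseteq T}\chi_i(y)=0$ if $|T|\ne3$.

(b) $\mathbf E[\chi_1\chi_i]=-1/5$ for $i\ge2$, and the values $\chi_1(y),\dots,\chi_5(y)$ determine $y$.

(c) $\mathbf E[\chi_4\chi_5\,\mathbb I\{\xi=u,\eta=v\}]=-(-1)^{uv}/10$ for $u,v\in\{0,1\}$.

*Proof.* The plus signs of each $\chi_i$ form a five-cycle on $\{0,\dots,4\}$. Every point has two neighbors and two non-neighbors on it, so the first sum in (a) vanishes for $T=\{\infty,u\}$.

For $T=\{u,v\}$, that sum is the entry at $uv$ minus the entries at the three pairs disjoint from $uv$. Those pairs include two cycle edges if $uv$ is a cycle edge, and one otherwise. The sum is zero in both cases.

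Smaller $T$ follow by summing over the pairs containing them, and the second identity follows by taking complements. Parts (b) and (c) are read from the table. ∎

### C. The frame and the patterns

Let $r\ge6$ be even, $m=r^2+1$ and $Q=\{0,1,r,r+1\}$. The *cells* are the elements $(i,j)$ of $\mathbb Z_m^2$, where $i$ is the column and $j$ is the row. The *squads* are the $2m^2$ horizontal and vertical sets
$$(i+Q)\times\{j\},\qquad \{i\}\times(j+Q).$$
These sets are distinct because $m$ is odd. Each squad has four cells, and each cell lies in eight squads. We call this incidence structure the *frame*.

**Proposition 4.**

(a) The automorphisms of the frame are transitive on incident cell–squad pairs.

(b) Fix a cell $g$. Suppose that a set $C$ of cells has even intersection with every squad not containing $g$. Then $C$ is $\emptyset$, $\{g\}$, $\mathbb Z_m^2\setminus\{g\}$ or $\mathbb Z_m^2$.

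*Proof.* (a) Translations and transposition together act transitively on the squads. Since $r^2\equiv-1$, the map $i\mapsto ri+1$ permutes $Q$ in the cycle $0\to1\to r+1\to r\to0$. So $(i,j)\mapsto(ri+1,j)$ is an automorphism that cycles the cells of one squad.

(b) Let $z_i$ be the indicator of $C$ along a row avoiding $g$. Modulo 2,
$$z_i+z_{i+1}=z_{i+r}+z_{i+r+1}.$$
Since $r$ is invertible modulo $m$, the sum $z_i+z_{i+1}$ is constant. Summing over the odd number $m$ of indices shows that the constant is zero. Thus the indicator is constant on every row avoiding $g$, and likewise on every such column. Each of these rows meets each of these columns, and together they cover all cells except $g$. ∎

Give each squad $p$ its own six hubs, labeled $\infty,0,\dots,4$. A *candidate* at cell $g$ is a choice $y=(y_p)_{p\ni g}\in\Omega^8$, viewed as a set of $24$ hubs.

**Definition 2.** A *rule* at $g$ is a function $h_g:\Omega^8\to\{\pm1\}$ such that fixing any seven arguments leaves one of $\pm\chi_1,\dots,\pm\chi_5$. Given a rule at every cell, the associated pattern has one relay for each cell $g$ and each candidate $y$ at $g$ with $h_g(y)=1$. This relay is adjacent to the hubs in $y$.

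By Proposition 3(a), every rule $h$ satisfies
$$\sum_{y\supseteq T}h(y)=0\qquad\text{whenever }|T|<24, \tag{6}$$
because $T$ has at most two hubs in one of the eight squads. Now let $b$ be a candidate and $F$ a function on its subsets. Expanding $F(y\cap b)$ in terms of $\hat F$ gives
$$\sum_yh(y)F(y\cap b)=h(b)\hat F(b). \tag{7}$$

By (6), exactly half of the candidates containing such a set $T$ become relays. Hence the pattern is $(24,20^8)$-biregular, with
$$N=(20^8/2+12)\,m^2. \tag{8}$$
Two hubs of one squad have $160\cdot20^6$ common neighbors. Two hubs of different squads that share $n$ cells have $50n\cdot20^6$. In particular, the pattern is connected.

### D. A formula for the marginal values

For a set $S$ of hubs, let $S_p$ be its part in squad $p$. Put $h_g(S)=h_g((S_p)_{p\ni g})$ if all eight parts are triples, and $h_g(S)=0$ otherwise. Let $Y$ consist of an independent uniform triple in every squad, and write
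$$H=\prod_gh_g(Y),\qquad c=c_{24},\qquad \tau=\tanh(c/2).$$

**Proposition 5.** For every edge $e$ whose relay belongs to cell $g$,
$$D_e(x)=D^0(x)+K(x)\,\mathbf E\big[(h_g(Y)+\tau)\,\gamma_e(Y)\,H\big]. \tag{9}$$
The functions $D^0$ and $K$ depend only on $t$ and $m$, and $K(x)\neq0$ whenever $c(x)\ne0$.

*Proof.* The relays of a cell $g'$ contribute
$$\tfrac12\sum_y(1+h_{g'}(y))\log\psi(|S\cap y|)$$
to $\log\Pi(S)$. By (5), (6) and the second identity in Proposition 3(a),
$$\sum_yh_{g'}(y)\log\psi(|S\cap y|)=c\sum_{y\subseteq S}h_{g'}(y)=c\,h_{g'}(S).$$
For $z\in\{0,\pm1\}$ we have $e^{cz/2}=\cosh(c/2)^{|z|}(1+\tau z)$. Therefore
$$\Pi(S)=R(S)\prod_{g'}(1+\tau h_{g'}(S)),$$
where
$$R(S)=\prod_{g'}\Big[\cosh(c/2)^{|h_{g'}(S)|}\prod_{y\text{ at }g'}\psi(|S\cap y|)^{1/2}\Big]>0.$$
The function $R$ depends on $S$ only through the sizes $|S_p|$. It does not depend on the rules, and it is invariant under frame automorphisms. Substituting in (3) and expanding over sets $C$ of cells,
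$$D_e=\sum_C\tau^{|C|}Z_C,\qquad Z_C=\sum_SR(S)\gamma_e(S)\prod_{g'\in C}h_{g'}(S).$$

Suppose that a squad $p\not\ni g$ contains an odd number of cells of $C$. Only sets with $|S_p|=3$ contribute to $Z_C$. Complementing $S_p$ preserves $R$ and $\gamma_e$ and negates the product, so $Z_C=0$. By Proposition 4(b), four sets $C$ remain. Write $e=(v,b)$.

*The set $C=\emptyset$.* Frame automorphisms and permutations of the hubs within squads preserve $R$. By Proposition 4(a), they are transitive on pairs consisting of a candidate and one of its hubs. So $Z_\emptyset$ does not depend on $e$ or on the rules.

*The set $C=\{g\}$.* Let $R_1$ be the sum of $R(S)$ over all $S$ whose restriction to the squads of $g$ is a given candidate. By the same symmetries, $R_1$ depends on neither $g$ nor the candidate. Since $\gamma_e(S)$ depends only on $S\cap b$, equation (7) gives
$$Z_{\{g\}}=R_1h_g(b)\hat\gamma_e(b)=R_1\hat\gamma_e(b).$$
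The number $\hat\gamma_e(b)$ is the same for all edges, because $\gamma_e(T)$ is one fixed function of $|T|$ and $\mathbb I\{v\in T\}$ for $T\subseteq b$.

*The two remaining sets.* Here only sets $S$ with a triple in every squad contribute, and $R$ takes a single value $R_2>0$ on them. Since $h_g(Y)^2=1$, these two terms give the second summand in (9), with $K=R_2\,20^{2m^2}\tau^{m^2-1}$. ∎

### E. Programming the rules

View the squad $(i+Q)\times\{j\}$ as an arrow from its *tail* $(i,j)$ to its *head* $(i+1,j)$. Its other two cells are *bystanders*. Treat vertical squads in the same way. The squads are then the rightward and upward arrows of a toroidal grid.

A *program* designates some squads as *wires* and assigns to each cell $g$ a $\pm1$-valued function $\sigma_g$. The arguments of $\sigma_g$ are the bits $\xi_p=\xi(y_p)$ of the wires leaving $g$ and the bits $\eta_p=\eta(y_p)$ of the wires entering $g$. Define
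$$h_g(y)=\sigma_g\cdot\prod_{p\ni g}\chi_{\iota(g,p)}(y_p).$$
Here $\iota(g,p)$ equals $4$ and $5$ for the two bystanders of a wire $p$, and equals $1$ in all other cases. A program may also have one *probe*: a pair $g_0\in p_0$, with $p_0$ not a wire, for which we set $\iota(g_0,p_0)=2$ instead.

Each $h_g$ is a rule. Indeed, $\chi_1$ times a sign depending on $\xi$ is $\pm\chi_1$ or $\pm\chi_2$, and $\chi_1$ times a sign depending on $\eta$ is $\pm\chi_1$ or $\pm\chi_3$. Moreover,
$$H=\prod_g\sigma_g\prod_{p\text{ a wire}}(\chi_4\chi_5)(Y_p),$$
with the extra factor $(\chi_1\chi_2)(Y_{p_0})$ if there is a probe.

Call a set $\mathcal M$ of wires a *module* if $\prod_g\sigma_g=\sigma\sigma'$, where the sign $\sigma$ depends only on the bits of $\mathcal M$ and the sign $\sigma'$ only on the other bits. The corresponding factor of $H$ is
$$V=\sigma\prod_{p\in\mathcal M}(\chi_4\chi_5)(Y_p).$$
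Proposition 3(c) gives
$$\mathbf E[V]=\left(-\tfrac1{10}\right)^{|\mathcal M|}\sum_{\xi,\eta\in\{0,1\}^{\mathcal M}}\sigma(\xi,\eta)\,(-1)^{\sum_p\xi_p\eta_p}. \tag{10}$$
The module is *null* if this mean is zero.

**Proposition 6.** Suppose that for each cell $g$ there is a null module none of whose wires contains $g$. Then the pattern is uniform.

*Proof.* In (9), the factor $V$ of that module is independent of the rest of the integrand. Hence $D_e=D^0$ for all $e$, $x$ and $t$, and Proposition 1 applies. ∎

## IV. Main Results

### A. Uniformity without symmetry

**Theorem 1.** Let $r\ge6$ be even, let $m=r^2+1$, and let $N$ be given by (8). There are at least $2^{3m^2/4}=2^{\Omega(N)}$ pairwise non-isomorphic $(24,20^8)$-biregular patterns on $N$ agents that are uniform and have no nontrivial automorphism.

*Proof.* Make every squad a wire and use no probe. At a cell, write $\eta,\xi$ for the bits of the horizontal wires entering and leaving it, and $\eta',\xi'$ for those of the vertical wires. For a set $A$ of cells outside rows $0$ and $1$, define $\mathcal G_A$ by
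$$\sigma_g=\begin{cases}(-1)^{\xi\eta\xi'\eta'},&g\in A,\\ (-1)^{\xi(\eta+1)+\xi'(\eta'+1)},&g\notin A.\end{cases}$$

*Uniformity.* The horizontal wires of row $0$ form a module. Indexing them by their tails, the sum in (10) is
$$\sum_{\xi,\eta}\prod_{i\in\mathbb Z_m}(-1)^{\xi_i(\eta_{i-1}+1+\eta_i)}=2^m\,\#\{\eta:\eta_i\ne\eta_{i-1}\text{ for all }i\}=0,$$
because $m$ is odd. The same holds for row $1$. Every cell avoids one of these rows, so Proposition 6 applies.

*Isomorphisms act on the frame.* Let $\pi:\mathcal G_A\to\mathcal G_{A'}$ be an isomorphism. Degrees distinguish hubs from relays. The common-neighbor counts after (8) identify the squads, since $160$ is not a multiple of $50$. Two relays belong to the same cell exactly when they touch the same eight squads. So $\pi$ induces a frame automorphism $\alpha$, and it carries the rule at $g$ to the rule at $\alpha(g)$.

For $g\notin A$, the rule is a product of functions of at most two squads each. For $g\in A$ it is not. Otherwise $(-1)^{\xi\eta\xi'\eta'}$ would be a product of functions of at most two bits each. Its product over all sixteen inputs would then be positive, whereas it equals $-1$. Hence $\alpha(A)=A'$.

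*The map $\alpha$ is affine.* If $i+jr\equiv0\pmod m$ and $|i|+|j|\le4$, then $i=j=0$, because $4r<m$ and $r>4$. It follows that two distinct cells share two squads exactly when their difference lies in
$$\Sigma=\{(\pm1,0),(\pm r,0),(0,\pm1),(0,\pm r)\}.$$
Call such cells adjacent. By the same fact, for distinct $s,s'\in\Sigma$ the cells adjacent to both $g+s$ and $g+s'$ are $g$ and $g+s+s'$. These coincide when $s'=-s$.

Write $\alpha(g+s)=\alpha(g)+\lambda_g(s)$, where $\lambda_g$ is a permutation of $\Sigma$. Since $\alpha$ preserves adjacency,
$$\alpha(g+s+s')=\alpha(g)+\lambda_g(s)+\lambda_g(s')\qquad(s'\ne s).$$
So $\lambda_{g+s}$ agrees with $\lambda_g$ on $\Sigma\setminus\{s\}$, and therefore on $\Sigma$. Thus $\lambda_g$ does not depend on $g$, and $\alpha$ is affine.

*An automorphism with $\alpha=\mathrm{id}$ is trivial.* Let $\pi_p$ be its action on the six hubs of squad $p$. Fix seven arguments of a rule in all possible ways, leaving $y_p$ free. Up to sign, the resulting sets of functions are $\{\chi_1,\chi_2\}$ at the tail of $p$, $\{\chi_1,\chi_3\}$ at its head, and $\{\chi_4\}$ and $\{\chi_5\}$ at its bystanders. Composition with $\pi_p$ preserves each set, so $\chi_i\circ\pi_p=\pm\chi_i$ for every $i$.

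The five signs agree, because $\mathbf E[\chi_1\chi_i]\ne0$. By Proposition 3(b), $\pi_p$ therefore fixes every triple or complements every triple. The latter fails for a triple containing a hub and its image. Hence all hubs are fixed. Relays have distinct neighborhoods, so they are fixed too.

*Counting.* There are at most $m^6$ affine bijections of $\mathbb Z_m^2$. The fixed points of a nonidentity one form the empty set or a coset of a proper subgroup. Such a map has at most $3m^2/4$ cycles, and so it preserves at most $2^{3m^2/4}$ sets $A$.

There are $2^{m^2-2m}$ choices of $A$, and for $m\ge37$,
$$m^6\,2^{3m^2/4}\le2^{m^2-2m-1}.$$
So at least $2^{m^2-2m-1}$ choices give patterns with no nontrivial automorphism. Each isomorphism class accounts for at most $m^6$ of them, and the same inequality gives the stated count. ∎

### B. The complexity of recognizing uniform patterns

A GapP function is a difference of two #P functions, and C₌P consists of the zero sets of GapP functions. We use three standard facts.

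- It is C₌P-complete to decide whether a Boolean circuit $\phi$ is *balanced*, meaning that $\sum_z(-1)^{\phi(z)}=0$ [12].
- GapP is closed under subtraction and under uniformly indexed sums and products of polynomially many terms [13].
- C₌P contains coNP, and $\mathrm{PH}\subseteq\mathrm{BP}\cdot\mathrm{C_=P}$ [14]. So the polynomial hierarchy PH collapses if it contains a C₌P-complete problem.

All reductions are polynomial-time many-one reductions.

**Theorem 2.** Deciding whether a pattern is uniform is C₌P-complete. So is deciding whether it is $t$-uniform, for any fixed $t\ge1/2$. Both problems remain C₌P-complete for $(24,20^8)$-biregular patterns.

*Proof. Membership.* For $s\in\{1,2\}$, let $n_e^s(i,j)$ count the profiles in which $i$ edges have exactly one endpoint playing $1$, $j$ edges have two, and $e$ has $s$. These are #P functions, and
$$D_e(x)=\sum_{0\le i,j\le|\mathcal E|}\big(t\,n_e^1(i,j)+(2t-1)\,n_e^2(i,j)\big)\,e^{-x(ti+(2t-1)j)}.$$
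Exponentials with distinct rates are linearly independent. For fixed rational $t$, Proposition 1 thus amounts to polynomially many integer linear equations in these counts.

For irrational $t$, the numbers $t$ and $2t-1$ are linearly independent over $\mathbb Q$. The condition is then that every $n_e^s(i,j)$ is independent of $e$. This implies $t$-uniformity for all $t$, so it also characterizes uniformity. In each case, the sum of the squared residuals of the equations is a GapP function that vanishes exactly on the required patterns.

*A module for a circuit.* Let $\phi$ have inputs $z_1,\dots,z_n$, where we may assume that $n\ge2$ is even. Build a circuit with signals $1,\dots,q$, where $q>n$. Its first $n$ signals are the inputs, each later signal is a NAND of earlier ones, and the last is
$$\phi(z)+z_1z_2+z_3z_4+\dots+z_{n-1}z_n\pmod2.$$
Lay it out in the cells $\{1,\dots,q+1\}^2$ as follows.

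1. For $j\le q$, horizontal wires from $(j,j)$ to $(q+1,j)$ carry signal $j$.
2. For odd $j<n$, the cell $(j,j)$ is a *source*. Besides sending $z_j$ to the right, it sends $z_{j+1}$ along $(j,j)\to(j,j+1)\to(j+1,j+1)$.
3. For $n<j\le q$, vertical wires run from $(j,1)$ to $(j,j)$. The one leaving $(j,i)$ carries the AND of those inputs of gate $j$ with index at most $i$. The cell $(j,j)$ negates the result.

Every wire $p$ that does not leave a source is thereby assigned a Boolean function $u_p$ of the bits $\eta$ entering its tail. Set
$$\sigma_g=\begin{cases}(-1)^{\xi_p\xi_{p'}}&\text{at a source with outgoing wires }p,p',\\ (-1)^{\eta_p}&\text{at }(q+1,q),\text{ with incoming wire }p,\\ (-1)^{\sum_{p\text{ leaving }g}\xi_pu_p}&\text{at the other cells.}\end{cases}$$

In (10), sum first over $\xi$. A wire that does not leave a source gives $2\,\mathbb I\{\eta_p=u_p\}$. A source gives $2(-1)^{\eta_p\eta_{p'}}$. Since the layout is acyclic, the surviving $\eta$ are the evaluations of the circuit, one for each $z$. The source signs cancel the quadratic terms in the output. Therefore
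$$\mathbf E[V]=\left(-\tfrac1{10}\right)^{|\mathcal M|}2^{|\mathcal M|-n/2}\sum_z(-1)^{\phi(z)}. \tag{11}$$

*The reduction.* Take the least even $r\ge6$ with $r^2\ge3q+3$. Place three copies of the layout, shifted by $(0,0)$, $(q+1,q+1)$ and $(2q+2,2q+2)$. They use pairwise disjoint rows and pairwise disjoint columns, and they avoid row $0$ and column $0$. There are no other wires, and $\sigma_g=1$ outside the copies. Put a probe at $g_0=(0,0)$, on the horizontal squad $p_0$ leaving it. By (8), the resulting pattern $\mathcal G_\phi$ has $O(q^2)$ agents, and it is computable in polynomial time.

*Balanced circuits.* All three modules are null by (11). The squads containing a given cell lie in its row or its column, so they include wires of at most two copies. By Proposition 6, $\mathcal G_\phi$ is uniform.

*Unbalanced circuits.* Fix any $t\ge1/2$, and put $\omega(y)=(\chi_1\chi_2)(y_{p_0})$. Then $H=V_1V_2V_3\,\omega(Y)$. The three module factors are independent of one another and of the squads containing $g_0$. They have a common mean $\nu\ne0$.

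The function $h_{g_0}\omega=\prod_{p\ni g_0}\chi_1(y_p)$ is a rule. For a relay $b$ of $g_0$, sum (9) over the edges at $b$. By (4), the function $F(T)=\Gamma(|T|)$ has $\hat F(b)=-c'(x)$. Equation (7) and $h_{g_0}(b)=1$ then give
$$\sum_{e\text{ at }b}D_e=24D^0+K\nu^3\Big(-20^{-8}c'(x)\,\omega(b)+\tau\,\mathbf E\big[\omega(Y)\Gamma(|Y\cap b|)\big]\Big).$$

Fix relays $b^\pm$ of $g_0$ with $\omega(b^\pm)=\pm1$. Both exist: choose the triple at $p_0$ first, and complement another triple if needed to make $h_{g_0}=1$. Subtracting,
$$\sum_{e\text{ at }b^+}D_e(x)-\sum_{e\text{ at }b^-}D_e(x)=K(x)\,\nu^3J(x), \tag{12}$$
where
$$J(x)=-2\cdot20^{-8}c'(x)+\tau\,\mathbf E\big[\omega(Y)\big(\Gamma(|Y\cap b^+|)-\Gamma(|Y\cap b^-|)\big)\big].$$
The rule at $g_0$ is the same for every $\phi$ and $r$. With $b^\pm$ chosen once, the function $J$ depends only on $t$.

Let $\varphi(u)=\log(1+e^u)$. The linear part of $\log\psi$ does not contribute to $c$, so
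$$c(x)=\sum_{j=0}^{24}(-1)^j\binom{24}j\varphi\big(x(j-24t)\big)=\kappa x^{24}+O(x^{25}).$$
Here $\kappa=\varphi^{(24)}(0)=(2^{24}-1)B_{24}/24\ne0$, where $B_{24}$ is a Bernoulli number. Hence $\tau=O(x^{24})$. Since $\Gamma$ is bounded near $x=0$,
$$J(x)=-48\cdot20^{-8}\kappa\,x^{23}+O(x^{24}).$$
For all small $x>0$, both $c(x)$ and $J(x)$ are nonzero, and so is (12). By Proposition 1, $\mathcal G_\phi$ is not $t$-uniform. ∎

### C. Illustrative Example

The cancellation behind these results already appears in a small team. Take the seven elements of $\mathbb Z_7$ as hubs. The relays are the $21$ arithmetic progressions $\{u-d,u,u+d\}$, with $u\in\mathbb Z_7$ and $d\in\{1,2,3\}$. The pattern has $28$ agents and $63$ edges.

**Proposition 7.** This pattern is uniform and is not edge-transitive.

*Proof.* Every hub lies in nine relays. Every pair $\{u,v\}$ lies in three, whose third hubs are $2u-v$, $2v-u$ and $(u+v)/2$. Let $n(S)$ be the number of relays contained in $S$. Equation (5) and inclusion–exclusion give
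$$\log\Pi(S)=21c_0+9c_1|S|+3c_2\tbinom{|S|}2+c_3\,n(S),$$
$$n(S)+n(S^c)=21-9|S|+3\tbinom{|S|}2.$$
One of $S$ and $S^c$ has at most three elements. So there are coefficients, depending only on $x$ and $t$, such that
$$\Pi(S)=\alpha_{|S|}+\alpha'\,\mathbb I\{S\text{ is a relay}\}+\alpha''\,\mathbb I\{S^c\text{ is a relay}\}.$$
For a relay $b$ and $T\subseteq b$, the number of relays meeting $b$ exactly in $T$ is $2,4,2,1$ for $|T|=0,1,2,3$, respectively. Each of the three terms therefore contributes the same amount to (3) for every edge, and the pattern is uniform.

An automorphism fixing the relay $b=\{6,0,1\}$ permutes the two relays disjoint from it, $\{2,3,4\}$ and $\{3,4,5\}$. It preserves their intersection $\{3,4\}$, and so it fixes the third relay through that pair, $\{3,0,4\}$. This relay meets $b$ in the hub $0$, which must then be fixed. No automorphism maps the edge $(0,b)$ to $(1,b)$. ∎

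## V. Extensions

Theorem 2 quantifies over all $\beta$ and $\rho$. The difficulty remains when the designer faces one instance of (1).

**Theorem 3.** Fix $t\ge1/2$ and $\rho>0$. Given a $(24,20^8)$-biregular pattern on $N$ agents, it is C₌P-hard to decide whether (1) with $\beta=N^2$ has an optimal solution with equal weights. The same holds with the connectivity constraint of [1].

*Proof.* We use Hardy's theorem [15]. It concerns functions built from $x$ and real constants by finitely many arithmetic operations, exponentials and real logarithms, and defined for all large $x$. Any such function is eventually positive, eventually negative or eventually zero.

The product $cJ$ from the proof of Theorem 2 is such a function. It is analytic on $\mathbb R$ and not identically zero. Hence there is $X=X(t)>0$ with $c(x)J(x)\neq0$ for all $x\ge X$.

Let $\delta$ be the least positive number among $t$ and $2t-1$. In $\mathcal G_\phi$,
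$$t\,e^{-24tx}\le D_e(x)\le2t\,2^Ne^{-\delta x}.$$
The lower bound comes from the profile in which only the relay of $e$ plays $1$. The upper bound holds because $\ell_e(a)>0$ implies $\Lambda(a)\ge\delta$.

Enlarge $r$ in the reduction, if necessary, so that $N$ exceeds a suitable constant depending on $t$ and $\rho$. For $\beta=N^2$, the average marginal value then satisfies
$$\beta\bar D(X)>\rho>\beta\bar D(\beta).$$
By (2), the best constant vector $u\mathbf 1$ has $X<\beta u<\beta$. In particular, $0<u<1$.

If $\phi$ is balanced, this vector solves (1) and has connected support. Otherwise (12) is nonzero at $x=\beta u$. The gradient at the interior point $u\mathbf 1$ is then nonzero, so no constant vector is optimal. Remark 1 transfers both conclusions to the constrained problem. ∎

*Remark 2.* These theorems do not give a quantitative lower bound on the loss from using equal weights on a non-uniform pattern. They also leave room for efficient approximation of (1).

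## VI. Conclusions

The uniform patterns lie strictly between the edge-transitive patterns and the regular or biregular ones. Exponentially many of them have no symmetry, so averaging over automorphisms cannot identify them all. Recognizing them is C₌P-complete, so the question of [1] has no efficiently verifiable general answer unless the polynomial hierarchy collapses. We have not tried to minimize the degrees in the construction. The complexity for regular patterns and for patterns of small degree remains open.
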